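# Optimal and Cross-Validated Bandwidths for Sparse Variable Sharpening When the Factorization Is Only Approximate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sparse variable-sharpening estimator multiplies a joint kernel density estimator on a block of variables by marginal estimators for the others. We ask whether each factor should be smoothed as it would be on its own. For fixed dimension, a Gaussian kernel and a smooth density, the answer is generically no. Outside a negligible set of positive densities, the optimal and the cross-validated bandwidth of an $s$-dimensional factor either stays away from zero or has exact order $N^{-1/(s+2)}$, instead of the usual $N^{-1/(s+4)}$. Every factor has this smaller order for smooth Gaussian scale mixtures and symmetric infinitely divisible laws that do not factorize. For these laws, with a joint block of at least two variables, the cross-validated estimator is asymptotically normal about the factorized approximation without a bias term. For other densities the risk converges to less than the approximation error, and cross-validation can miss the population-optimal block with probability tending to one.

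## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_N$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$. To avoid the slow convergence of a $d$-dimensional kernel density estimator (KDE), Nishida (2026) approximates $f$ by

$$q_S(\mathbf x)=f_S(\mathbf x_S)\prod_{j\notin S}f_j(x_j),$$

where $f_S$ and $f_j$ are marginal densities and $S$ is called the active set. With the Gaussian kernel $K$, the sparse variable-sharpening (SVS) estimator is

$$\widehat q(\mathbf x)=\Biggl[\frac1N\sum_{i=1}^N\prod_{j\in S}K_{h_S/\sqrt{\tau_j}}(x_j-X_{ij})\Biggr]\prod_{j\notin S}\Biggl[\frac1N\sum_{i=1}^NK_{h_j}(x_j-X_{ij})\Biggr],\tag{1}$$

where $K_h=h^{-1}K(\cdot/h)$. The sharpening parameters $\tau_j$, $j\in S$, are positive integers with a prescribed sum $b$. The triple $(S,\boldsymbol\tau,h_S)$ is chosen by least-squares cross-validation (LSCV; Rudemo 1982; Bowman 1984).

Nishida (2026) bounds the asymptotic mean integrated squared error by $\mathcal E=\int(q_S-f)^2$, up to a factor arbitrarily close to one, plus the usual errors of the separate factors. These errors correspond to $h_S\asymp N^{-1/(|S|+4)}$ and $h_j\asymp N^{-1/5}$, and $\mathcal E$ is interpreted as an error floor. The data-driven estimator is not analyzed there.

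For a single KDE, LSCV is asymptotically optimal (Hall 1983; Stone 1984). For products over blocks, Lepski (2013) and Rebelles (2015) adapt to an independence structure that $f$ actually has. Pujol (2022) selects a partition under Kullback–Leibler loss, where the bandwidth problems of the blocks decouple. The closest work we know is that of Miroshnikov and Savelev (2016), who show that componentwise bandwidths are suboptimal for a product of univariate KDEs from independent subsamples. Their product is correctly specified and their bandwidths share one order. In other problems, Hall and Kang (2005) find a dichotomy for bandwidths in classification, and Hall et al. (2004) show that cross-validation smooths out irrelevant covariates.

This study asks which bandwidths the product (1) needs, and which ones LSCV gives it. The answer comes from the identity

$$\|E\widehat q-f\|^2=\mathcal E+2\langle E\widehat q-q_S,\;q_S-f\rangle+\|E\widehat q-q_S\|^2 .$$

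Since $q_S$ is not an $L^2$ projection of $f$, the middle term is typically of order $h^2$, and it dominates the last term, which is of order $h^4$. We write $\Lambda_B$ for the coefficient of $h_B^2$, where the block $B$ is $S$ or a single inactive variable. For $s=|S|\ge2$, under the assumptions of Section 2, the optimal and cross-validated bandwidths behave as follows.

| Setting | $h_S$ | $h_j$ | Optimal risk |
|---|---|---|---|
| $f=q_S$ | $N^{-1/(s+4)}$ | $N^{-(s+2)/(3s+12)}$ | order $N^{-4/(s+4)}$ |
| All $\Lambda_B>0$, and smoothing $q_S$ increases its error | $N^{-1/(s+2)}$ | $N^{-1/3}$ | $\mathcal E$ plus order $N^{-2/(s+2)}$ |
| Some $\Lambda_B<0$ | $\max_Bh_B\not\to0$ | $\max_Bh_B\not\to0$ | limit below $\mathcal E$ |

Thus the marginal bandwidths are not of order $N^{-1/5}$ even when the factorization is exact. The balance $h^2\asymp1/(Nh)$ behind the exponent $1/3$ also occurs in the estimation of $\int f^2$ (Jones and Sheather 1991).

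The rest of the paper is arranged as follows. Section 2 gives the bandwidth asymptotics and asymptotic normality, and Section 3 treats the selection of $S$ and $\boldsymbol\tau$. Section 4 compares the exponents with published calculations, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Theoretical results

It costs nothing to treat a general product. Fix $d\ge2$, a partition $\mathcal P$ of $\{1,\dots,d\}$ into $k$ blocks, and weights $\tau_j>0$. Put $q=\prod_{B\in\mathcal P}f_B$ and $\widehat q=\prod_B\widehat f_B$, where $\widehat f_B$ is the Gaussian KDE with variance $u_j=h_B^2/\tau_j$ in coordinate $j\in B$. The SVS estimator is the case in which the blocks are $S$ and the singletons outside $S$, the latter with weight one.

Write $R(g)=\|g\|^2=\int g^2$, $\mathrm{ISE}=\|\widehat q-f\|^2$, $\mathrm{MISE}=E[\mathrm{ISE}]$, and

$$\mathrm{CV}(\mathbf h)=R(\widehat q)-\frac2N\sum_{i=1}^N\widehat q_{-i}(\mathbf X_i),$$

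where $\widehat q_{-i}$ is computed without $\mathbf X_i$. This is the criterion of Nishida (2026). We use the following assumptions.

**A1.** For every $J\subseteq\{1,\dots,d\}$, the characteristic function $\phi_J$ of $f_J$ satisfies $\int(1+|\mathbf t|^4)|\phi_J(\mathbf t)|\,d\mathbf t<\infty$.

**A2.** Bandwidths range over $N^{-(1-\eta)/|B|}\le h_B\le H$, with fixed $H>0$ and $0<\eta<2/(d+2)$.

Let $\mathbf h^*$ and $\widehat{\mathbf h}$ be any minimizers of MISE and CV over this range. The algorithm of Nishida (2026) computes the marginal bandwidths beforehand and minimizes CV over $h_S$ only. We call this the *two-stage rule*, and whenever we use it we also assume the following.

**A3.** With probability tending to one, $N^{-1/5}/\log N\le h_j\le N^{-1/5}\log N$ for all $j\notin S$.

Put $w_B=h_B^2$, and let $q_{\mathbf w}$ be the convolution of $q$ with the kernel. On the cube $[0,H^2]^k$ define

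$$M(\mathbf w)=\|q_{\mathbf w}-f\|^2,\qquad \mathcal E=M(\mathbf 0),\qquad \underline{\mathcal E}=\min M,$$

and write $\partial_BM=\partial M/\partial w_B$. The constants that appear below are

$$\lambda_j=\int\frac{\partial q}{\partial x_j}\,\frac{\partial(f-q)}{\partial x_j},\qquad \Lambda_B=\sum_{j\in B}\frac{\lambda_j}{\tau_j}=\partial_BM(\mathbf 0),$$

$$\Psi_{BB'}=\sum_{j\in B}\sum_{l\in B'}\frac1{\tau_j\tau_l}R\Bigl(\frac{\partial^2q}{\partial x_j\partial x_l}\Bigr)>0,\qquad V_B=\prod_{j\in B}\Bigl(\frac{\tau_j}{4\pi}\Bigr)^{1/2}\prod_{B'\ne B}R(f_{B'}).$$

**Theorem 1.** *Under A1–2, the quantities $\mathrm{MISE}(\mathbf h^*)$, $\mathrm{ISE}(\widehat{\mathbf h})$ and $\mathrm{CV}(\widehat{\mathbf h})+R(f)$ converge in probability to $\underline{\mathcal E}$. The squared bandwidths approach the set of minimizers of $M$ in probability. If some $\Lambda_B<0$, then $\underline{\mathcal E}<\mathcal E$ and $\mathbf 0$ is not in that set. The same statements hold for $\widehat{\mathbf h}$ under the two-stage rule, with $M$ restricted to $w_j=0$, $j\notin S$, and with $B=S$ in the last statement.*

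We call $f$ *regular* if there is no minimizer $\mathbf w$ of $M$ and block $B$ with $w_B=0=\partial_BM(\mathbf w)$.

**Theorem 2.** *Assume A1–2.*

*(i) If $f$ is regular, there is $c>0$ such that, with probability tending to one, every block satisfies*

$$\widehat h_B\ge c\qquad\text{or}\qquad c\le N^{1/(|B|+2)}\,\widehat h_B\le1/c .$$

*The same holds for $\mathbf h^*$ for all large $N$.*

*(ii) Let $k\ge2$ and $f>0$ everywhere. There are $r_1,\dots,r_n\in C_c^\infty(\mathbb R^d)$, with all block marginals zero, such that $f+\sum_l\theta_lr_l$ is a regular density satisfying A1 for Lebesgue-almost every $\boldsymbol\theta$ in a neighborhood of $\mathbf 0$.*

**Remark 1.** For a regular density, no block receives the classical order $N^{-1/(|B|+4)}$. Part (ii) shows that irregularity is exceptional even among densities with the same $q$. This is the sense in which we use the word "generic".

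The main case is the one in which all bandwidths are undersmoothed. It is described by the following condition.

**(U)** $\Lambda_B>0$ for every block, and $M(\mathbf w)>\mathcal E$ for every $\mathbf w\ne\mathbf 0$ in the cube.

**Theorem 3.** *Assume A1. Suppose that, up to translation, $f$ has characteristic function $g(\psi(\mathbf t))$, where $e^{-\psi}$ is the characteristic function of a symmetric infinitely divisible law and $g:[0,\infty)\to(0,1]$ is strictly decreasing and log-convex with $g(0)=1$. For every partition with $q\ne f$, we have $\lambda_j>0$ for all $j$, and (U) holds for all weights and all $H$.*

**Remark 2.** Taking $g(y)=e^{-y}$ gives the symmetric infinitely divisible laws. Taking $\psi$ quadratic and $g$ a Laplace transform gives the Gaussian scale mixtures. Nondegenerate Gaussian, Student and symmetric stable laws are therefore covered. The conclusion $\lambda_j>0$ holds even for a variable that is independent of all the others.

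To connect the exact and the misspecified cases, we sample from

$$f_{\epsilon_N}=(1-\epsilon_N)q+\epsilon_Nf,\qquad 0\le\epsilon_N\le1 .$$

This density has the same $q$ as $f$, and its approximation error is $\epsilon_N^2\mathcal E$. The choice $\epsilon_N\equiv1$ gives $f$ itself. Risks now refer to $f_{\epsilon_N}$, while $\mathcal E$ and $\Lambda_B$ still refer to $f$. Define

$$G_N(\mathbf h)=\epsilon_N\sum_B\Lambda_Bh_B^2+\frac14\sum_{B,B'}\Psi_{BB'}h_B^2h_{B'}^2+\sum_B\frac{V_B}{Nh_B^{|B|}} .$$

When every $\epsilon_N\Lambda_B\ge0$, this function is strictly convex and coercive in $\log\mathbf h$. Its minimizer $\bar{\mathbf h}$ is then the unique positive solution of

$$h_B^{|B|+2}\Bigl(2\epsilon_N\Lambda_B+\sum_{B'}\Psi_{BB'}h_{B'}^2\Bigr)=\frac{|B|V_B}{N},\qquad B\in\mathcal P.\tag{2}$$

**Theorem 4.** *Assume A1–2, and suppose that either (U) holds or $\epsilon_N\equiv0$. Let $s=\max_B|B|$ and $\mu_N=\max\{\epsilon_N,N^{-2/(s+4)}\}$.*

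*(i) For every block, $h_B^*/\bar h_B\to1$, $\widehat h_B/\bar h_B\to1$ in probability, and*

$$\bar h_B\asymp(N\mu_N)^{-1/(|B|+2)}.$$

*(ii) For SVS with $|S|\ge2$, the two-stage rule also gives $\widehat h_S/\bar h_S\to1$ in probability.*

*(iii) For every deterministic $\mathbf h\to\mathbf 0$ in the range A2,*

$$\mathrm{MISE}(\mathbf h)=\epsilon_N^2\mathcal E+\{1+o(1)\}G_N(\mathbf h).$$

**Remark 3.** For a fixed density satisfying (U), the theorem gives

$$\bar h_B\sim\Bigl(\frac{|B|V_B}{2\Lambda_BN}\Bigr)^{1/(|B|+2)},\qquad \mathrm{MISE}(\mathbf h^*)-\mathcal E\sim\sum_B\Bigl(1+\frac2{|B|}\Bigr)\Lambda_B\bar h_B^2 .$$

The excess over $\mathcal E$ has order $N^{-2/(s+2)}$, which is larger than $N^{-4/(s+4)}$. Hence the multiplicative slack on $\mathcal E$ in the upper bound of Nishida (2026, Theorem 3) cannot be removed. The classical bandwidths give a still larger excess, of order $N^{-2/(s+4)}$. For $s=2$, merely fixing the marginal bandwidths at order $N^{-1/5}$ raises the excess from $N^{-1/2}$ to $N^{-2/5}$.

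**Remark 4.** The order of the bandwidths changes at $\epsilon_N\asymp N^{-2/(s+4)}$, where the approximation error reaches the classical estimation error. For SVS with $\epsilon_N\equiv0$ and $s\ge2$, equation (2) gives

$$\bar h_j\sim\{V_j/(N\Psi_{jS}\bar h_S^2)\}^{1/3}.$$

Here the smoothing bias of the joint factor acts on the marginal factors as a misspecification would. This affects only lower-order terms of the risk.

**Theorem 5.** *In the setting of Theorem 4, consider SVS with $s=|S|\ge2$, tuned by $\widehat{\mathbf h}$ or by the two-stage rule. Suppose that $N\bar h_S^{s+4}\to\beta^2$ with $\beta\ge0$, and that $q(\mathbf x)>0$. Then*

$$\sqrt{N\widehat h_S^{\,s}}\,\{\widehat q(\mathbf x)-q(\mathbf x)\}\xrightarrow{d}\mathcal N\Biggl(\frac\beta2\sum_{j\in S}\frac1{\tau_j}\frac{\partial^2q(\mathbf x)}{\partial x_j^2},\ \ \frac{q(\mathbf x)^2}{f_S(\mathbf x_S)}\prod_{j\in S}\Bigl(\frac{\tau_j}{4\pi}\Bigr)^{1/2}\Biggr).$$

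*Moreover, $\beta=0$ if and only if $\epsilon_NN^{2/(s+4)}\to\infty$. In particular, $\beta=0$ for every fixed density satisfying (U).*

**Remark 5.** Under a fixed misspecification satisfying (U), LSCV supplies the undersmoothing that removes the bias term. Under the exact model it does not. The limit is centered at $q(\mathbf x)$, not at $f(\mathbf x)$.

## 3 Selection of the active set and the sharpening parameters

We now return to a fixed density and fix the budget $b$. Let $(\widehat S,\widehat{\boldsymbol\tau})$ minimize CV over all allocations of $b$, with bandwidths chosen either jointly or by the two-stage rule. This is the global optimum that the genetic algorithm of Nishida (2026) seeks. Its intended target is the set $S_0$ minimizing $\|q_S-f\|^2$ over $|S|\le b$.

**Theorem 6.** *Assume A1–2, and suppose that (U) holds for every allocation. With probability tending to one, $\widehat S$ minimizes $\|q_S-f\|^2$ over $|S|\le b$, and, if $|\widehat S|\ge2$, $\widehat{\boldsymbol\tau}$ minimizes*

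$$J(\boldsymbol\tau)=\Bigl(\sum_{j\in S}\frac{\lambda_j}{\tau_j}\Bigr)^{|S|}\prod_{j\in S}\tau_j$$

*among the allocations with active set $S=\widehat S$. If both minimizers are unique and $|S_0|\ge2$, Theorem 5 holds with $\beta=0$ and $q=q_{S_0}$ for the fully data-driven estimator.*

**Remark 6.** The hypothesis holds for the laws of Theorem 3 whenever no $S$ with $|S|\le b$ factorizes $f$ exactly. For these laws, the arithmetic–geometric mean inequality shows that $J$ is minimized over positive real vectors by $\tau_j\propto\lambda_j$. All $\lambda_j$ vanish when $f=q_S$. The selected sharpening ratios are therefore governed by the dependence that the model omits, and they should not be read as the contributions of the variables to the dependence within $S$.

Without (U), the intended target can be missed.

**Theorem 7.** *Let $d=3$ and $b=2$, and assume A2. There is a positive density satisfying A1 whose unique population-optimal active set is $S_0=\{1,3\}$, but for which $P(\widehat S=\{1,2\})\to1$ under either rule. The ISE of the selected estimator converges in probability to a constant strictly smaller than $\|q_{S_0}-f\|^2$.*

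## 4 Numerical evidence

We report no new simulations. Tables 1 and 2 of Nishida (2026) list numerically optimized bandwidths for an exactly factorizing mixture (Type J1) and a Gaussian autoregression (Type AR1). The second satisfies (U) for every proper subset $S$, by Theorem 3.

The table below gives the slopes $-\Delta\log h/\Delta\log N$ between consecutive rows with the same active set. For Type J1 we use the last two rows.

| Model and sample sizes | Bandwidth | Observed | Theorem 4 | Classical |
|---|---|---|---|---|
| AR1, $s=3$, $100\to250$ | joint | 0.193 | 0.200 | 0.143 |
| | marginal | 0.318 | 0.333 | 0.200 |
| AR1, $s=4$, $500\to1000$ | joint | 0.159 | 0.167 | 0.125 |
| | marginal | 0.316 | 0.333 | 0.200 |
| J1, $s=2$, $10^4\to10^5$ | joint | 0.172 | 0.167 | 0.167 |
| | marginal | 0.218 | 0.222 | 0.200 |

Those calculations use a common marginal bandwidth, and the AR1 calculation neglects the dependence among the factors. The comparison is therefore only indicative, but it suggests that the new exponents are visible at moderate sample sizes.

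## 5 Discussion

Under squared error, the bandwidth of each factor responds to the error of the whole product. Generically it is either undersmoothed or does not vanish. The approximation error is the limit of the optimal risk only when no smoothing of $q$ brings it closer to $f$. Theorem 3 verifies this for a large class of laws, and Theorem 7 shows that it can fail.

The results concern fixed $d$, the Gaussian kernel and exact minimizers of the criterion. They do not address whether a genetic algorithm finds those minimizers. Apart from the exact model, we have not determined the bandwidth orders for irregular densities.

## Appendix

### Preliminary lemmas

The first lemma is a variant of the inequality of Efron and Stein (1981), in the spirit of the leave-one-out bounds of Rogers and Wagner (1978). Let $E_i$ denote integration over $\mathbf X_i$.

**Lemma 1.** *Let $Y_i=y(\mathbf X_i;(\mathbf X_l)_{l\ne i})$ be square integrable with $E_iY_i=0$. Suppose that $y$ is symmetric in its last $N-1$ arguments and, for a fixed first argument, is a sum of functions of at most $k$ of them. Then*

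$$E\Bigl(\frac1N\sum_iY_i\Bigr)^2\le\frac{k+1}N\,EY_1^2 .$$

*Proof.* Since $E_1Y_1=E_2Y_2=0$, the Cauchy–Schwarz inequality and symmetry give

$$EY_1Y_2=E[(Y_1-E_2Y_1)(Y_2-E_1Y_2)]\le E(Y_1-E_2Y_1)^2 .$$

Given $\mathbf X_1$, the Hoeffding decomposition of $Y_1$ has no terms of order above $k$. Hence $\sum_{l\ge2}E(Y_1-E_lY_1)^2\le kEY_1^2$. By symmetry $EY_1Y_2\le kEY_1^2/(N-1)$, and the claim follows by expanding the square. $\square$

We now let the kernel variances $\mathbf u=(u_1,\dots,u_d)$ vary freely in

$$\mathcal R_N=\{\mathbf u:\ C_0^{-1}N^{-2(1-\eta)/|B|}\le u_j\le C_0\ \text{ for } j\in B,\ B\in\mathcal P\},$$

with $C_0$ large enough to cover A2 for all weights under consideration. Let $K_{\mathbf u}$ be the Gaussian kernel on the relevant coordinates, with Fourier transform $m_{\mathbf u}(\mathbf t)=\exp(-\sum u_jt_j^2/2)$. Let $\phi$ be the characteristic function of $f$, and put $\phi_q=\prod_B\phi_B$. Then

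$$M=(2\pi)^{-d}\int|m_{\mathbf u}\phi_q-\phi|^2,$$

which is $C^2$ on $[0,\infty)^d$ by A1. Define

$$D_j=u_j\frac\partial{\partial u_j},\qquad v_B=\frac1{N\prod_{j\in B}\sqrt{u_j}},\qquad\bar v=\sum_Bv_B,$$

$$L=(\log N)^{d+1},\qquad\zeta=L(N^{-1/2}+\bar v),$$

$$R_B=R(K_{\mathbf u}*f_B),\qquad c_B=(4\pi)^{-|B|/2},\qquad W_B=c_B\prod_{B'\ne B}R_{B'}.$$

On $\mathcal R_N$ we have $c/N\le v_B\le CN^{-\eta}$, $\zeta\le CLN^{-\eta}$ and $c\le W_B\le C$. For $u_j=h_B^2/\tau_j$ we have $W_B(\mathbf 0)v_B=V_B/(Nh_B^{|B|})$.

**Lemma 2.** *Let $F$ be $\mathrm{CV}+R(f)$, $\mathrm{ISE}$ or $\mathrm{MISE}$. On events of probability tending to one, uniformly in $\mathbf u\in\mathcal R_N$ and for $j\in B$,*

$$F=M+O(\zeta),\tag{3}$$

$$D_jF=u_j\Bigl\{\frac{\partial M}{\partial u_j}+O(\zeta)\Bigr\}-\frac12W_Bv_B\{1+o(1)\}.\tag{4}$$

*Moreover,*

$$\mathrm{MISE}=M+\sum_BW_Bv_B+O(N^{-1}+\bar v^2).\tag{5}$$

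*All bounds remain valid, uniformly in $\epsilon\in[0,1]$, when $f$ is replaced by $f_\epsilon$.*

*Proof.* The constants below depend on the sampling density only through the integrals in A1 for the blocks and for the full vector. These are bounded uniformly in $\epsilon$.

*Step 1: suprema.* Cover $\mathcal R_N$ by $O(\log^dN)$ boxes $I=\prod_j[\underline u_j,2\underline u_j]$. On each box, $u_j$ and $v_B$ vary by bounded factors. Write $\|G\|_{I,p}=(E\sup_I|G|^p)^{1/p}$ and $D^a=\prod_jD_j^{a_j}$. Applying $\sup|g|\le C\int(|g|+|g'|)$ in each variable $\log u_j$ gives

$$\|G\|_{I,2}\le C\max_{a\in\{0,1\}^d}\ \sup_{\mathbf u\in I}\ \{E(D^aG(\mathbf u))^2\}^{1/2}.\tag{6}$$

Below, $a$ has entries in $\{0,1,2\}$.

*Step 2: pointwise bounds.* The function $D^aK_{\mathbf u}$ is $K_{\mathbf u}$ times a polynomial in the variables $x_j^2/u_j$. On block $B$, therefore, $\int|D^aK_{\mathbf u}|^p\le C(Nv_B)^{p-1}$. Also $|D^am_{\mathbf u}|\le C$, and $|D^am_{\mathbf u}|\le Cu_jt_j^2$ if $a_j\ge1$.

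We bound the mean of $D^a\widehat f_B$ by Fourier inversion and its centered part by Rosenthal's inequality. For fixed $p\ge2$ this gives, uniformly in $\mathbf x_B$,

$$\bigl\{E|D^a(\widehat f_B-f_B)(\mathbf x_B)|^p\bigr\}^{1/p}\le
\begin{cases}C(u_j+v_B^{1/2}),&a_j\ge1,\\[2pt] C(\sum_{l\in B}u_l+v_B^{1/2}),&a=0.\end{cases}\tag{7}$$

The same bounds hold with one observation deleted.

*Step 3: the squared norm.* Let $\widehat\phi_B$ be the empirical characteristic function of block $B$, and put $\xi_B=\widehat\phi_B-\phi_B$. Then $E|\xi_B(\mathbf t)|^p\le C_pN^{-p/2}$ for all $\mathbf t$. We have $R(\widehat f_B)=R_B+T_B+\kappa_B$, where

$$T_B=2(2\pi)^{-|B|}\,\mathrm{Re}\int m_{\mathbf u}^2\,\overline{\phi_B}\,\xi_B,\qquad\kappa_B=(2\pi)^{-|B|}\int m_{\mathbf u}^2|\xi_B|^2 .$$

Take suprema inside the integrals and use Minkowski's inequality. For every fixed $p$ we obtain

$$\|T_B\|_{I,p}\le CN^{-1/2},\qquad\|D_jT_B\|_{I,p}\le Cu_jN^{-1/2},\qquad\|\kappa_B\|_{I,p}\le Cv_B.\tag{8}$$

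Next, $D^a\kappa_B=N^{-2}\sum_{i,l}\tilde g(\mathbf X_{iB},\mathbf X_{lB})$, where $\tilde g$ is the function $D^aK_{2\mathbf u}(\mathbf x-\mathbf y)$ centered in both arguments. The diagonal terms contribute

$$N^{-1}D^aK_{2\mathbf u}(\mathbf 0)+O(N^{-1})=c_BD^av_B+O(N^{-1}).$$

The other terms form a degenerate $U$-statistic, whose second moment is at most $2N^{-2}\|f_B\|_\infty R(D^aK_{2\mathbf u})\le Cv_B/N$. Since $D_jv_B=-v_B/2$, inequality (6) yields

$$\|D_j\kappa_B+c_Bv_B/2\|_{I,2}\le C(v_B/N)^{1/2}.\tag{9}$$

Let $Q=R(\widehat q)=\prod_BR(\widehat f_B)$, and define

$$\rho_j=(u_j+v_B)(N^{-1/2}+\bar v)+(v_B/N)^{1/2}.$$

By (8) and Hölder's inequality, any product of the $R(\widehat f_B)$ differs from the corresponding product of the $R_B$ by at most $C(N^{-1/2}+\bar v)$ in $\|\cdot\|_{I,2}$. Only the factor for $B$ depends on $u_j$, and $|D_jR_B|\le Cu_j$. Hence (8), (9) and the Cauchy–Schwarz inequality give

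$$\|Q-R(q_{\mathbf u})\|_{I,1}\le C(N^{-1/2}+\bar v),\qquad\Bigl\|D_jQ-D_jR(q_{\mathbf u})+\tfrac12W_Bv_B\Bigr\|_{I,1}\le C\rho_j,$$

where $q_{\mathbf u}=K_{\mathbf u}*q$.

*Step 4: the inner product.* Put

$$\Pi=\langle\widehat q-q_{\mathbf u},f\rangle=(2\pi)^{-d}\int m_{\mathbf u}\Bigl(\prod_B\widehat\phi_B-\phi_q\Bigr)\overline\phi .$$

Characteristic functions have modulus at most one, so $|\prod_B\widehat\phi_B-\phi_q|\le\sum_B|\xi_B|$. By A1,

$$\|\Pi\|_{I,1}\le CN^{-1/2},\qquad\|D_j\Pi\|_{I,1}\le Cu_jN^{-1/2}.$$

The same bounds hold for the average $\Pi'$ of the leave-one-out versions of $\Pi$.

*Step 5: the validation error.* Put $Z=N^{-1}\sum_i\{\widehat q_{-i}(\mathbf X_i)-\langle\widehat q_{-i},f\rangle\}$. Lemma 1 applies to $D^aZ$ and gives

$$E(D^aZ)^2\le\frac{k+1}N\,\sup_{\mathbf x}E\{D^a\widehat q_{-1}(\mathbf x)\}^2 .$$

The derivative $D^a\widehat q_{-1}$ is a product over blocks. By Hölder's inequality and (7) with $p=2k$, the supremum is at most $C$, and it is at most $C(u_j+v_B^{1/2})^2$ if $a_j\ge1$. By (6),

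$$\|Z\|_{I,2}\le CN^{-1/2},\qquad\|D_jZ\|_{I,2}\le C\rho_j .$$

*Step 6: conclusion.* We have

$$\mathrm{ISE}-M=Q-R(q_{\mathbf u})-2\Pi,\qquad\mathrm{CV}+R(f)-M=Q-R(q_{\mathbf u})-2\Pi'-2Z .$$

Markov's inequality and a union bound over the boxes show that, with probability $1-O(1/\log N)$, (3) holds and

$$D_jF=D_jM-\tfrac12W_Bv_B+O(L\rho_j)\quad\text{throughout }\mathcal R_N .$$

For MISE, take expectations in the bounds for ISE instead.

To obtain (4), note that $L\rho_j=u_j\zeta+v_B\zeta+L(v_B/N)^{1/2}$ and that $v_B\zeta=o(v_B)$. If $u_j\le L^{-8}$, then

$$L(v_B/N)^{1/2}=Lv_B\prod_{l\in B}u_l^{1/4}\le Cv_B/L .$$

Otherwise $L(v_B/N)^{1/2}\le CLN^{-(1+\eta)/2}\le u_j\zeta$ for large $N$. This proves (4).

For (5), expand $Q=\prod_B(R_B+T_B+\kappa_B)$. We have $ET_B=0$ and $E\kappa_B=c_Bv_B-R_B/N$. By (8), the terms with two or more random factors have expectation $O(N^{-1}+\bar v^2)$. Expanding $\prod_B(\phi_B+\xi_B)$ in the same way gives $E\Pi=O(N^{-1})$. $\square$

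In what follows we work on the events of Lemma 2, and $\mathbf w$ denotes the vector of squared bandwidths at a minimizer of CV or MISE. Summing (4) over $j\in B$ gives $w_B\,\partial F/\partial w_B$. At the lower endpoint in A2,

$$v_B\asymp N^{-\eta},\qquad w_B=N^{-2(1-\eta)/|B|}=o(N^{-\eta}),$$

because $\eta<2/(|B|+2)$. The derivative is therefore negative there, and this endpoint is never selected. Every optimized coordinate with $w_B<H^2$ thus satisfies

$$w_B\{\partial_BM(\mathbf w)+O(\zeta)\}=\frac{|B|}2W_Bv_B\{1+o(1)\}.\tag{10}$$

### Proof of Theorem 1

By (3), all three criteria converge to $M$ uniformly on the search range. The squared range converges to the cube, or to the segment $\{w_j=0,\ j\notin S\}$ under the two-stage rule. Since $M$ is continuous on this compact set, the minimum values converge and the minimizers approach those of $M$.

Finally, $\partial q_{\mathbf u}/\partial u_j=\frac12\partial^2q_{\mathbf u}/\partial x_j^2$, so integration by parts gives $\partial_BM(\mathbf 0)=\Lambda_B$. If this is negative, then $\mathbf 0$ is not a minimizer. $\square$

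### Proof of Theorem 2

(i) At a minimizer of $M$ with $w_B=0$ we have $\partial_BM\ge0$, and regularity makes the inequality strict. By compactness, there is $c\in(0,H^2)$ such that $w_B+\max(\partial_BM,0)\ge2c$ for all $B$ on a neighborhood of the set of minimizers. By Theorem 1, the selected $\mathbf w$ lies in this neighborhood with probability tending to one.

If $w_B<c$, then $c\le\partial_BM\le C$, and (10) gives $w_B\asymp v_B$. This means $h_B\asymp N^{-1/(|B|+2)}$. Decreasing $c$ if necessary gives the claim.

(ii) We use a transversality argument. Perturbations with zero block marginals do not change $q$. The criterion $M_{\boldsymbol\theta}$ of $f+\sum_l\theta_lr_l$ therefore satisfies

$$\partial_BM_{\boldsymbol\theta}(\mathbf w)=\partial_BM(\mathbf w)-2\sum_l\theta_l\langle\partial_Bq_{\mathbf w},r_l\rangle .$$

We first choose the $r_l$ so that the matrix $(\langle\partial_Bq_{\mathbf w},r_l\rangle)_{B,l}$ has rank $k$ at every point of the cube.

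Fix $\mathbf w$, and put $g_B=K_{\mathbf u}*f_B$ and $\dot g_B=\partial g_B/\partial w_B$. The functions $1,g_B,\dot g_B$ are linearly independent. Indeed, the last two vanish at infinity, and near the origin the ratio of their Fourier transforms is the nonconstant function $-\frac12\sum_{j\in B}t_j^2/\tau_j$.

We can thus find $\chi_B,\chi_B'\in C_c^\infty(\mathbb R^{|B|})$ of integral zero whose inner products with $(g_B,\dot g_B)$ are $(1,0)$ and $(1,1)$, respectively. Put $r^{(B)}=\chi_B'\prod_{B'\ne B}\chi_{B'}$. Since $k\ge2$, all block marginals of $r^{(B)}$ vanish, and

$$\langle\partial_{B'}q_{\mathbf w},r^{(B)}\rangle=\mathbf 1\{B=B'\}.$$

Full rank persists in a neighborhood of $\mathbf w$, so by compactness finitely many such functions $r_1,\dots,r_n$ suffice. For small $\boldsymbol\theta$, the perturbed function is a positive density satisfying A1.

Suppose that this density is not regular, with minimizer $\mathbf w$ and block $B$ as in the definition. Then $\mathbf w$ lies in a relatively open face of the cube, of some dimension $m$, on which $w_B=0$. The derivatives of $M_{\boldsymbol\theta}$ in the $m$ free coordinates and in $w_B$ all vanish at $\mathbf w$.

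These $m+1$ derivatives define a $C^1$ submersion on the product of the face and $\mathbb R^n$. Its zero set is a $C^1$ manifold of dimension $n-1$, so its projection onto $\mathbb R^n$ is Lebesgue null. There are finitely many faces and blocks, which proves (ii). $\square$

### Proof of Theorem 3

Translation does not change $M$, so we take $\phi=g(\psi)$. The Lévy–Khintchine formula gives

$$\psi(\mathbf t)=\tfrac12\mathbf t^\top\Sigma\mathbf t+\int\{1-\cos(\mathbf t^\top\mathbf y)\}\,\nu(d\mathbf y).$$

Let $\psi_B(\mathbf t_B)=\psi(\mathbf t_B,\mathbf 0)$, so that $\phi_B=g(\psi_B)$. Let $\langle\cdot\rangle_\pm$ denote the average over the $2^k$ sign changes $\mathbf t_B\mapsto\pm\mathbf t_B$. Then

$$\langle\psi\rangle_\pm=\tfrac12\sum_B\mathbf t_B^\top\Sigma_{BB}\mathbf t_B+\int\Bigl\{1-\prod_B\cos(\mathbf t_B^\top\mathbf y_B)\Bigr\}\nu(d\mathbf y)\le\sum_B\psi_B .$$

Here we used $1-\prod_Bz_B\le\sum_B(1-z_B)$ for $z_B\in[-1,1]$, which follows by induction from $(1-z)(1-z')\ge0$.

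The function $g$ is strictly convex, being the exponential of an injective convex function. Also $g(y+y')\ge g(y)g(y')$, because $\log g$ is convex and vanishes at zero. Therefore

$$\langle\phi\rangle_\pm\ge g(\langle\psi\rangle_\pm)\ge g\Bigl(\sum_B\psi_B\Bigr)\ge\prod_Bg(\psi_B)=\phi_q>0.\tag{11}$$

If $\langle\phi\rangle_\pm=\phi_q$ at $\mathbf t$, strict convexity forces $\psi$ to be constant over the sign changes of $\mathbf t$, and hence $\phi(\mathbf t)=\phi_q(\mathbf t)$. Since $f\ne q$, the continuous function $\delta=\phi_q\,(\langle\phi\rangle_\pm-\phi_q)$ is nonnegative and is positive on a nonempty open set.

Both $m_{\mathbf u}$ and $\phi_q$ are invariant under the sign changes. Plancherel's identity now gives

$$M-\mathcal E=\|q_{\mathbf u}-q\|^2+2(2\pi)^{-d}\int(1-m_{\mathbf u})\,\delta,\qquad\lambda_j=(2\pi)^{-d}\int t_j^2\,\delta .$$

The first quantity is positive for $\mathbf u\ne\mathbf 0$, and the second is positive for every $j$. $\square$

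### Proof of Theorem 4

Put $\epsilon=\epsilon_N$, $A(\mathbf w)=\|q_{\mathbf w}-q\|^2$ and $\Gamma(\mathbf w)=2\langle q_{\mathbf w}-q,q-f\rangle$. The limit criterion for $f_\epsilon$ is

$$M_\epsilon=\epsilon^2\mathcal E+A+\epsilon\Gamma=\epsilon^2\mathcal E+(1-\epsilon)A+\epsilon(M-\mathcal E).$$

We have $A>0$ away from the origin. Under our hypothesis, $M_\epsilon-M_\epsilon(\mathbf 0)$ is therefore bounded below by a positive constant outside any neighborhood of the origin, uniformly in $N$. By (3), the selected $\mathbf w$ tends to $\mathbf 0$.

Since $A=(2\pi)^{-d}\int(1-m_{\mathbf u})^2|\phi_q|^2$, dominated convergence gives, as $\mathbf w\to\mathbf 0$,

$$\partial_BA=\tfrac12\sum_{B'}\Psi_{BB'}w_{B'}+o(|\mathbf w|),\qquad\partial_B\Gamma=\Lambda_B+o(1).$$

All $\Psi_{BB'}$ are positive, and so are all $\Lambda_B$ unless $\epsilon\equiv0$. Hence

$$\partial_BM_\epsilon=\{1+o(1)\}\Bigl(\epsilon\Lambda_B+\tfrac12\sum_{B'}\Psi_{BB'}w_{B'}\Bigr)\asymp\mu,\qquad\mu:=\epsilon+\sum_{B'}w_{B'}.\tag{12}$$

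Integrating (12) from the origin and using (5) proves (iii), because $N^{-1}+\bar v^2=o(\bar v)$ when $\mathbf h\to\mathbf 0$.

(i) We first show that $\zeta=o(\mu)$ at a minimizer. From (10) and (12),

$$cw_B^2\le C(v_B+w_B\zeta)\le CLN^{-\eta},$$

so $Lw_B\to0$. The same two relations give $v_B\le Cw_B(\mu+\zeta)$, which has two consequences. First, $L\bar v=o(\mu+\zeta)$. Second,

$$N^{-1}\le Cw_B^{1+|B|/2}(\mu+\zeta)\le C(\mu+\zeta)^{(|B|+4)/2},$$

so that

$$\mu+\zeta\ge cN^{-2/(|B|+4)}\ge cN^{-2/5}.\tag{13}$$

Thus $LN^{-1/2}=o(\mu+\zeta)$ as well. Adding the two estimates gives $\zeta=o(\mu+\zeta)$, that is, $\zeta=o(\mu)$.

Equation (10) now says that the selected bandwidths satisfy (2) up to factors $1+o(1)$. Put $y_B=\log(h_B/\bar h_B)$ and $y=\max_B|y_B|$. The ratio of the brackets in (2), evaluated at $\mathbf h$ and at $\bar{\mathbf h}$, lies in $[e^{-2y},e^{2y}]$. Therefore

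$$(|B|+2)|y_B|\le2y+o(1)\quad\text{for every }B .$$

Since $|B|+2\ge3$, we obtain $y\to0$.

For the orders, put $\bar\mu=\epsilon+\sum_B\bar h_B^2$. Equation (2) gives $\bar h_B\asymp(N\bar\mu)^{-1/(|B|+2)}$ and $\bar h_B^{|B|+4}\le C/N$. Thus $N\bar\mu\to\infty$, and the largest blocks have the largest bandwidths. It follows that $\bar\mu\asymp\epsilon+(N\bar\mu)^{-2/(s+2)}$, whence $\bar\mu\asymp\mu_N$.

(ii) Under the two-stage rule, again $\mathbf w\to\mathbf 0$, and (10) holds for $B=S$. By A3, $Lv_j=o(N^{-1/2})$ for $j\notin S$. The argument above, applied to $B=S$, gives $\zeta=o(\mu)$, and (13) gives $\mu\ge cN^{-1/3}$. Hence $w_j=o(\mu)$ for $j\notin S$, and

$$\widehat h_S^{\,s+2}\bigl(2\epsilon\Lambda_S+\Psi_{SS}\widehat h_S^2\bigr)=\{1+o(1)\}\,sV_S/N .$$

The bandwidth $\bar h_S$ satisfies the same relation, because $\bar h_j=o(\bar h_S)$. The logarithmic derivative of the left side with respect to the bandwidth is at least $s+2$, so $\widehat h_S/\bar h_S\to1$. $\square$

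### Proof of Theorem 5

The block marginals do not depend on $\epsilon_N$. At the deterministic bandwidth $\bar h_S$, Taylor's formula and the Lindeberg theorem give the usual limit

$$\sqrt{N\bar h_S^s}\,(\widehat f_S-f_S)(\mathbf x_S)\xrightarrow{d}\mathcal N\Biggl(\frac\beta2\sum_{j\in S}\frac1{\tau_j}\frac{\partial^2f_S(\mathbf x_S)}{\partial x_j^2},\ \ f_S(\mathbf x_S)\prod_{j\in S}\Bigl(\frac{\tau_j}{4\pi}\Bigr)^{1/2}\Biggr).$$

Take a box as in Step 1, centered on the logarithmic scale at the variances $\bar h_S^2/\tau_j$. On this box $u_j=O(v_S^{1/2})$ for $j\in S$. By (6) and (7), the supremum of $|D_j\widehat f_S(\mathbf x_S)|$ over the box is $O_P(v_S^{1/2})$. Since $\log(\widehat h_S/\bar h_S)=o_P(1)$, replacing $\bar h_S$ by $\widehat h_S$ changes $\widehat f_S(\mathbf x_S)$ by $o_P(v_S^{1/2})$.

For $j\notin S$, (6), (7) and a union bound over the boxes give

$$|\widehat f_j(x_j)-f_j(x_j)|\le CL(u_j+v_j^{1/2})$$

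throughout the range, with probability tending to one. We check that this is $o(v_S^{1/2})$ under both rules.

- Under joint tuning, Theorem 4 gives $v_B\asymp\mu_Nw_B$ and $w_j\le C\mu_N$. The ratio of the bound to $v_S^{1/2}$ is then at most $CL(w_j/w_S)^{1/2}\le CL(N\mu_N)^{-1/12}$, which tends to zero.
- Under the two-stage rule, the bound is $O(LN^{-2/5}\log^2N)$, while $v_S^{1/2}\ge cN^{-2/(s+4)}\ge cN^{-1/3}$.

Slutsky's theorem now gives the stated limit. The last assertion follows from

$$N\bar h_S^{s+4}\asymp\bigl(N^{2/(s+4)}\mu_N\bigr)^{-(s+4)/(s+2)}.\qquad\square$$

### Proof of Theorem 6

There are finitely many allocations. For each of them, Theorem 1 and (U) show that the minimized value of $\mathrm{CV}+R(f)$ tends to $\|q_S-f\|^2$. This proves the assertion about $\widehat S$.

Let $\boldsymbol\tau$ and $\boldsymbol\tau'$ have the same active set $S$, with $s=|S|\ge2$ and $J(\boldsymbol\tau')<J(\boldsymbol\tau)$. Let $\mathbf u$ be the selected variance vector for $\boldsymbol\tau$. Define $\mathbf u'$ by keeping the inactive coordinates of $\mathbf u$ and setting $u_j'=\bar h_S(\boldsymbol\tau')^2/\tau_j'$ for $j\in S$. This vector is admissible for $\boldsymbol\tau'$.

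Put $\gamma_N=N^{-2/(s+2)}$. The segment from $\log\mathbf u$ to $\log\mathbf u'$ has bounded length. Along it, all variances tend to zero, and $u_j\asymp v_S\asymp\gamma_N$ for $j\in S$. By (4), for $j\in S$,

$$D_j\mathrm{CV}=D_jT+o(\gamma_N),\qquad T(\mathbf u)=\sum_{j\in S}\lambda_ju_j+W_S(\mathbf 0)v_S .$$

Integrating along the segment gives

$$\mathrm{CV}(\mathbf u)-\mathrm{CV}(\mathbf u')=T(\mathbf u)-T(\mathbf u')+o(\gamma_N).$$

By Theorem 4 and the formula for $\bar h_S$ in Remark 3, the right side equals

$$C_S\bigl\{J(\boldsymbol\tau)^{1/(s+2)}-J(\boldsymbol\tau')^{1/(s+2)}+o(1)\bigr\}\gamma_N,$$

where $C_S>0$ does not depend on the allocation. This is eventually positive, so $\boldsymbol\tau$ is not selected.

If the minimizers are unique, the selected allocation equals a fixed one with probability tending to one, and Theorem 5 applies to it. $\square$

### Proof of Theorem 7

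Put $p(\mathbf x)=K(x_1)K(x_2)K(x_3)$ and $\omega(x)=\cos x-e^{-1/2}$, so that $\int K\omega=0$. Define

$$f=p+r_1+r_2,\qquad r_1=\alpha\,p\sin x_1\sin x_2,\qquad r_2=-\tfrac1{10}\,p\,\omega(x_1)\omega(x_3).$$

We have $\|r_1\|=\|r_2\|$ at

$$\alpha_0=\frac{R(K\omega)}{10\,R(K\sin)}\approx0.034 .$$

Since $\omega^2<2.6$, the function $f$ is a positive Schwartz density for $0<\alpha\le\alpha_0$.

Integration gives $q_{\{1,2\}}=p+r_1$, $q_{\{1,3\}}=p+r_2$, and $q_S=p$ for the other admissible sets. The function $r_1$ is odd in $x_2$, whereas $p$ and $r_2$ are even in $x_2$. The three approximation errors are therefore $\|r_2\|^2$, $\|r_1\|^2$ and $\|r_1\|^2+\|r_2\|^2$. For $\alpha<\alpha_0$, the unique optimal set is $S_0=\{1,3\}$.

For $S\ne\{1,2\}$, every $q_{\mathbf w}$ is even in $x_2$, so $M\ge\|r_1\|^2$ throughout the cube.

For $S=\{1,2\}$, parity gives $\lambda_j=\int(\partial p/\partial x_j)(\partial r_2/\partial x_j)$. Thus

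$$\lambda_1=-\tfrac1{10}R(K)\int K'(K\omega)'\int K^2\omega,\qquad\lambda_2=-\tfrac1{10}R(K')\Bigl(\int K^2\omega\Bigr)^2 .$$

Because $K^2/R(K)$ is the $\mathcal N(0,1/2)$ density,

$$\int K^2\omega=R(K)\bigl(e^{-1/4}-e^{-1/2}\bigr)>0,$$

$$\int K'(K\omega)'=\int(1-x^2)K^2\omega=R(K)\bigl(\tfrac34e^{-1/4}-\tfrac12e^{-1/2}\bigr)>0 .$$

Hence $\Lambda_S<0$. At $\alpha=\alpha_0$, some small $w_S>0$ with $w_3=0$ therefore gives $M<\|r_2\|^2=\|r_1\|^2$. By continuity, the inequality $M<\|r_1\|^2$ persists for $\alpha$ slightly below $\alpha_0$.

For such an $\alpha$, the set $\{1,2\}$ has a strictly smaller value of $\min M$ than any other set, under either rule. This value is below $\|r_1\|^2=\|q_{S_0}-f\|^2$. Theorem 1 completes the proof. $\square$
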